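# How many characteristics must a coarse grid follow? A sharp trade-off for multigrid reduction-in-time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effective multigrid reduction-in-time (MGRIT) solvers for advection use a coarse-grid operator made of one semi-Lagrangian step and one banded implicit correction. For method-of-lines discretizations, this operator has been observed to fail for schemes of even order and near the CFL limit. We ask how many semi-Lagrangian steps, taken at different speeds, the coarse grid needs. We consider stable, constant-coefficient, scalar one-step schemes $\Phi$ in one dimension that damp at least one Fourier mode, and circulant coarse-grid operators with $J$ shifts and bandwidth $d$. Suppose that $J$ is at least the number of distinct group velocities of the undamped modes. Then the least bandwidth giving a prescribed two-level Fourier convergence factor below one satisfies
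$$d+1\asymp 1+\|\Phi^m\|_\infty^2/J,$$
uniformly in $J$ and in the coarsening factor $m$. With fewer shifts, $d+1\gtrsim m^{1/2}$. Polynomial acceleration does not improve these orders. The least value of $J+d$ is therefore comparable to the maximum norm of the ideal coarse-grid operator. We construct operators that attain it, can be applied at that cost per grid point, and give V-cycles whose convergence rate is independent of the number of levels.

**Keywords** parallel-in-time · MGRIT · Parareal · advection equation · group velocity · rational approximation

**Mathematics Subject Classification** 65F10 · 65M22 · 65M55 · 41A20

## 1 Introduction

Multigrid reduction-in-time (MGRIT) [9] and Parareal [16] replace $m$ steps of a time-stepping operator $\Phi$ by one step of a cheaper operator $\Psi$. For advection, the usual choices of $\Psi$ converge poorly, because small errors in weakly damped modes accumulate on the coarse grid [7, 8, 17]. Stencils found by numerical optimization showed that $\Psi$ should track the characteristics [3]. A practical version of this idea is the modified semi-Lagrangian operator of [4], which steps along the characteristic and then solves a banded system that corrects the truncation error. It has since been extended to nonlinear conservation laws and to systems [15, 6].

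De Sterck, Falgout, Krzysik and Schroder [5] adapted this operator to Runge–Kutta discretizations with upwind differences of order $p$. They obtained fast convergence in many cases, and reported three difficulties.

1. Convergence is poor when $p$ is even [5, Sec. 6.4].
2. For the explicit schemes of orders three and five, convergence deteriorates near the CFL limit, where oscillatory modes cease to be damped. An outer GMRES iteration is suggested as a possible cure [5, Sec. 6.3.3].
3. The correction is ineffective if the semi-Lagrangian step is replaced by an implicit method-of-lines step [5, Rem. 2].

The PDE has one wave speed, but its discretization has many, since a wave packet moves at the numerical group velocity [21]. This suggests a question that appears not to have been asked. *If the coarse-grid operator may follow several characteristics, with different speeds, how many does it need, and how much bandwidth does each one save?*

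This paper answers the question up to constant factors for stable, constant-coefficient, scalar schemes in one dimension that damp at least one mode. We consider all stable circulant operators with $J$ shifts and bandwidth $d$ (Definition 1), and measure convergence by the Fourier factor used in [5]. Theorem 1 shows that a factor bounded away from one requires
$$J(d+1)\gtrsim\|\Phi^m\|_\infty^2 .$$
Theorem 2 attains this bound for every $J$ from the number of distinct group velocities of undamped modes up to the point where $d$ is bounded. Thus the size of the coarse-grid operator in an $\ell^2$ convergence problem is set by the growth of $\Phi^m$ in the maximum norm.

Under the nondegeneracy assumptions of Section 6, the consequences for the schemes of [5] are as follows.

| Fine-grid scheme | Characteristics followed | Order of the least $d+1$ |
|---|---|---|
| odd $p$, only $\omega=0$ undamped | none (Eulerian stencil) | $m^{p/(p+1)}$ |
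| | one | $1$ |
| odd $p$, at the CFL limit | one | $m^{1/2}$ |
| | two | $1$ |
| even $p$, only $\omega=0$ undamped | $J$ | $1+m^{1/(p+2)}/J$ |

The closest earlier lower bounds are those of [5, 7], which concern particular coarse-grid discretizations without correction. Several of our ingredients are classical. The growth of $\|\Phi^m\|_\infty$ is due to Thomée and Hedstrom [20, 11]. The lower bound adapts Kronecker's observation that rational functions have Hankel matrices of finite rank. The construction uses Shepard's interpolation formula with Taylor data [18, 10]. Giving each frequency band its own coarse treatment is the principle of wave-ray multigrid [1], and giving each band its own delay is a known device in optical dispersion compensation [14].

Section 2 recalls the model problem and the convergence framework, and Section 3 defines the coarse-grid operators. Section 4 proves the lower bound. Section 5 gives the matching construction and its multilevel version. Section 6 returns to the three difficulties above, and Section 7 concludes.

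## 2 Preliminaries

### 2.1 Model problem

We discretize $u_t+\alpha u_x=0$, with constant $\alpha>0$ and periodic boundary conditions, on a uniform mesh with $n_x$ points in space and CFL number $c=\alpha\delta t/h$:
$$\boldsymbol u_{n+1}=\Phi\boldsymbol u_n,\qquad n=0,\dots,n_t-1 .$$
The shift $(T\boldsymbol u)_i=u_{i-1}$ has Fourier symbol $z=e^{-\mathrm i\omega}$. Distances between real frequencies are taken modulo $2\pi$. The following assumption is in force throughout.

**Assumption 1.** The symbol $\lambda(\omega)$ of $\Phi$ is a rational function of $z$ with real coefficients. It satisfies $\lambda(0)=1$ and $|\lambda(\omega)|\le1$ for real $\omega$, and $|\lambda|$ is not identically one.

The symbol of the ideal coarse-grid operator $\Phi^m$ is written $F=\lambda^m$. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ may depend on $\lambda$, the number of relaxation sweeps and the prescribed tolerance. Unless stated otherwise, they do not depend on $m$, the shifts or the mesh size.

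### 2.2 Convergence framework

Let $\Psi$ be circulant with symbol $\mu$, and call it *stable* if $|\mu|\le1$. Consider two-level MGRIT with $\mathrm F(\mathrm{CF})^\nu$-relaxation. At space-time frequency $(\omega,\theta)$, its error propagator is a projection multiplied by
$$f(u)=\Big(\frac Fu\Big)^{\nu}\frac{F-\mu}{u-\mu},\qquad u=e^{\mathrm im\theta};$$
see [7, Thm. 1]. For stable $\Psi$ define
$$\rho(\Psi)=\sup_\omega|F|^\nu\frac{|F-\mu|}{1-|\mu|},\qquad \sigma(\Psi)=\sup_\omega|F|^\nu\frac{|F-\mu|}{|1-\bar\mu F|},\tag{1}$$
with both quotients set to zero where $\mu=F$. The first quantity is the convergence factor of [5, Sec. 5.1]. Clearly $\sigma(\Psi)\le\rho(\Psi)$.

After $k$ steps of a Krylov method preconditioned by MGRIT, the error has been multiplied by a polynomial $P$ of the error propagator, with $\deg P\le k$ and $P(1)=1$. The quantity $\sigma$ limits what such a polynomial can achieve.

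**Lemma 1 (Polynomial acceleration).** *If $\Psi$ is stable, $k\ge1$, $\deg P\le k$ and $P(1)=1$, then $\sup_{\omega,\theta}|P(f)|\ge\sigma(\Psi)^k$.*

*Proof.* This is the Bernstein–Walsh argument. Fix $\omega$ at which the second quotient in (1) is nonzero. If $|\mu|<1$, the function
$$P(f(u))\Big[u^\nu\frac{u-\mu}{1-\bar\mu u}\Big]^k$$
is analytic in $|u|\le1$ and has modulus $|P(f)|$ on $|u|=1$. Since $f(F)=1$, the maximum principle at $u=F$ gives the claim. If $|\mu|=1$, the quotient is at most one, while $P(f)$ is either identically one or unbounded on $|u|=1$. ∎

We prove lower bounds for $\sigma$ and upper bounds for $\rho$, so that each holds for both.

## 3 Group velocities and operators with several characteristics

### 3.1 Undamped modes

The function $1-|\lambda|^2$ is rational in $z$ and not identically zero. Hence $|\lambda|=1$ at finitely many *undamped frequencies* $\omega_1,\dots,\omega_L$. Near each of them,
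$$\lambda(\omega_a+\xi)=\lambda(\omega_a)\exp\big(-\mathrm iv_a\xi+g_a(\xi)\big),\qquad g_a(0)=g_a'(0)=0,\tag{2}$$
with $g_a$ analytic. The group velocity $v_a$, measured in cells per step, is real because $\omega_a$ is a maximum of $|\lambda|$.

Let $r_a$ be the order of the zero of $g_a$ at $0$, and let $s_a$ be the order of the zero of $\operatorname{Re}g_a$ on the real axis. Then $s_a$ is even and $2\le r_a\le s_a<\infty$. By Taylor expansion and compactness, there are $b,\xi_0>0$ such that
$$\begin{aligned}|\lambda(\omega)|&\le\exp\big(-b\min_a|\omega-\omega_a|^{s_a}\big)&&\text{for real }\omega,\\ |g_a''(\xi)|&\lesssim|\xi|^{r_a-2}&&\text{for complex }|\xi|\le\xi_0,\\ |\operatorname{Re}g_a'(\xi)|&\lesssim|\xi|^{s_a-1}&&\text{for real }|\xi|\le\xi_0 .\end{aligned}\tag{3}$$

The modes that survive $m$ steps lie in bands of width about $\Delta_a=m^{-1/s_a}$ around the $\omega_a$. We set
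$$N=N(m)=\max_a m\Delta_a^{r_a}=\max_a m^{1-r_a/s_a},\qquad J_0=\#\{v_1,\dots,v_L\}.$$
On the infinite grid, the maximum norm of the ideal operator satisfies
$$\|\Phi^m\|_\infty\asymp N^{1/2};\tag{4}$$
see [11] and [2, Ch. 5]. Our proofs work with $N$, and (4) serves only to interpret the results.

### 3.2 The coarse-grid operators

**Definition 1 (Shifts and bandwidth).** Let $K\subset\mathbb Z$ be finite and nonempty. An operator, or its symbol, has *type $(K,d)$* if
$$\Psi=Q(T)^{-1}\sum_{k\in K}P_k(T)\,T^k,\tag{5}$$
where $Q$ and the $P_k$ are complex polynomials of degree at most $d$, and $Q$ has no zero on the unit circle.

Each term $P_k(T)T^k$ is a stencil of width $d$ at the foot of a characteristic of speed $k/m$. The factor $Q(T)^{-1}$ is the implicit correction. All coefficients may depend on $m$ in any way. The class contains the following operators.

- Those of [4, 5] have $|K|=1$ and bounded $d$.
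- A Runge–Kutta step, with or without a correction, has $K=\{0\}$ and bounded $d$.
- A sparse stencil with $J$ nonzeros, as in [3], has $|K|=J$ and $d=0$.
- A sum of $J$ modified semi-Lagrangian operators has $|K|\le J$, and $d$ is at most the sum of their bandwidths.

The extent to which $K$ misses the undamped wave packets is measured by
$$\Lambda(K)=\max_a\Delta_a\operatorname{dist}(mv_a,K).$$

## 4 On the inadequacy of too few characteristics

The lower bound rests on the fact that a correction of small bandwidth cannot move much of the stencil away from the departure points.

**Lemma 2 (Stencil mass away from the shifts).** *Let $\mu=\sum_{t\in\mathbb Z}\kappa(t)z^t$ have type $(K,d)$ and satisfy $|\mu|\le1$. Then, for every integer $B\ge1$,*
$$\sum_{\operatorname{dist}(t,K)\ge B}|\kappa(t)|^2\le\frac dB .$$

*Proof.* Let $X$ be the set of integers $x$ such that $[x,x+B-1]$ does not meet $K$, and let
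$$H=\big(\kappa(x+i)\big)_{x\in X,\ 0\le i<B}.$$
Up to the order of its columns, $H$ is a submatrix of the convolution operator on $\ell^2(\mathbb Z)$ with symbol $\mu$. Hence $\|H\|_2\le1$.

Write $Q=\sum_iQ_iz^i$. By (5), $\sum_{i=0}^dQ_i\kappa(t-i)=0$ whenever $[t-d,t]$ does not meet $K$. If $B>d$, all rows of $H$ therefore satisfy the same $B-d$ linear equations. These equations are independent, being translates of one nonzero equation. So $\operatorname{rank}H\le d$, which also holds trivially if $B\le d$.

The squared Frobenius norm of $H$ is thus at most $d$. If $\operatorname{dist}(t,K)\ge B$, then $t-i\in X$ for $0\le i<B$, so $\kappa(t)$ occurs $B$ times in $H$. ∎

**Theorem 1 (Lower bound).** *Fix $\nu\in\mathbb N_0$ and $\rho_0\in(0,1)$. Every stable operator of type $(K,d)$ with $\sigma(\Psi)\le\rho_0$ satisfies*
$$|K|\,(d+1)\gtrsim N+\Lambda(K).$$

*Proof.* Put $J=|K|$. Fix an undamped frequency $\omega_a$, write $\xi=\omega-\omega_a$, and drop the index $a$ from $v,g,r,s,\Delta$. Let $\delta=\varepsilon\Delta$, where $\varepsilon\le\frac12$ is a small constant independent of $m$. Let $I$ be the interval $\delta\le\xi\le2\delta$.

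*Step 1: $\mu$ is close to $F$ on $I$.* Since $|1-\bar\mu F|\le1-|F|^2+|F-\mu|$, the hypothesis gives
$$(|F|^\nu-\rho_0)\,|F-\mu|\le\rho_0\,(1-|F|^2).$$
On $I$ we have $1-|F|\le m|\operatorname{Re}g|\le C\varepsilon^s$, with $C$ independent of $\varepsilon$. We may therefore fix $\varepsilon$ so that $\operatorname{Re}(\mu\bar F)\ge\frac12$ on $I$. If $r<s$, the leading coefficient of $g$ is purely imaginary, and we also take $\varepsilon$ so small that $|\operatorname{Im}g''|\gtrsim\delta^{r-2}$ on $I$.

*Step 2: a test function.* Define
$$w=\frac{\delta}{1-(1-\delta)e^{-\mathrm i\xi}},\qquad G=\mathbf 1_I\,\frac F{\bar w}=\sum_t\gamma(t)z^t .$$
Then $|w|\le1$, and $w\mu$ has type $(K,d+1)$. Moreover $|w|^{-2}\le1+\xi^2/\delta^2\le5$ on $I$. In $L^2(\mathrm d\omega/2\pi)$ we obtain
$$\|w\mu\|^2\le\|w\|^2=\frac\delta{2-\delta}\le\delta,\qquad\|G\|^2\le\delta,\qquad\operatorname{Re}\langle w\mu,G\rangle\ge\frac\delta{4\pi}.$$
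Expand the inner product by Parseval's identity and split the sum according to whether $\operatorname{dist}(t,K)<B$. Lemma 2, applied to $w\mu$, gives
$$\frac\delta{4\pi}\le\delta^{1/2}\Big(\sum_{\operatorname{dist}(t,K)<B}|\gamma(t)|^2\Big)^{1/2}+\Big(\frac{d+1}B\Big)^{1/2}\delta^{1/2}.$$
Consequently,
$$\sum_{\operatorname{dist}(t,K)<B}|\gamma(t)|^2\le\frac\delta{(8\pi)^2}\quad\Longrightarrow\quad d+1\ge\frac{B\delta}{(8\pi)^2}.\tag{6}$$

By (2), the coefficients of $G$ are oscillatory integrals:
$$|\gamma(t)|=\frac1{2\pi}\Big|\int_\delta^{2\delta}Ae^{\mathrm i\phi_t}\,\mathrm d\xi\Big|,\qquad A=\frac{e^{m\operatorname{Re}g}}{\bar w},\qquad\phi_t=(t-mv)\xi+m\operatorname{Im}g .$$
On $I$ we have $|A|\le\sqrt5$ and $|A'|\lesssim m\delta^{s-1}+\delta^{-1}\lesssim\delta^{-1}$. Hence $\sup|A|+\int|A'|\lesssim1$.

*Step 3: the bound by $N$.* We show that $J(d+1)\gtrsim m\Delta^r$. This is trivial if $r=s$, so let $r<s$. Van der Corput's lemma [19, Ch. VIII, §1.2] states that
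$$\Big|\int Ae^{\mathrm i\phi}\Big|\lesssim(\min|\phi''|)^{-1/2}\Big(\sup|A|+\int|A'|\Big).$$
Thus $|\gamma(t)|^2\lesssim(m\delta^{r-2})^{-1}$ for all $t$. The sum in (6) has at most $2JB$ terms. Its hypothesis therefore holds whenever $B\le B_*:=c_1m\delta^{r-1}/J$, for a small constant $c_1>0$.

If $B_*\ge1$, the choice $B=\lfloor B_*\rfloor$ gives $J(d+1)\gtrsim m\delta^r$. If $B_*<1$, then already $J\gtrsim m\delta^{r-1}\ge m\delta^r$. Maximizing over $a$ gives $J(d+1)\gtrsim N$.

*Step 4: the bound by $\Lambda(K)$.* Let $D=\operatorname{dist}(mv,K)$. By Step 3 we may assume that $\delta D\ge C_1N$, with $C_1$ as large as we please. Then $D\ge2$, and we take $B=\lfloor D/2\rfloor$. Every $t$ in the sum in (6) satisfies $|t-mv|\ge D/2$.

By (3), both $m\sup_I|g'|$ and $\int_I|\phi_t''|$ are $\mathcal O(m\delta^{r-1})=\mathcal O(N/\delta)$. For large $C_1$ it follows that $|\phi_t'|\ge|t-mv|/2$ and $\int_I|\phi_t''|\le|t-mv|$. One integration by parts gives $|\gamma(t)|\lesssim|t-mv|^{-1}$. The sum in (6) is then $\mathcal O(1/D)=\mathcal O(\delta/C_1)$. For large $C_1$, (6) yields $d+1\gtrsim\delta D$. Maximizing over $a$ completes the proof. ∎

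## 5 Coarse-grid operators that follow the group velocity

### 5.1 The two-level setting

The scaled distance to the undamped frequencies is
$$y=y(\omega)=\min_a|\omega-\omega_a|/\Delta_a .$$
For $\varepsilon\in(0,\frac12]$, we call $\Psi$ *$\varepsilon$-accurate* if
$$|F-\mu|\le\varepsilon\min(y,1/y)\,(1-|F|)\qquad\text{for all real }\omega.\tag{7}$$
Then $1-|\mu|\ge(1-\varepsilon)(1-|F|)$. So $\Psi$ is stable and $\rho(\Psi)\le2\varepsilon$ for every $\nu$. The factor $\min(y,1/y)$ is needed only for V-cycles.

Operation counts below assume exact arithmetic. They exclude the one-time computation of the coefficients and of a banded factorization.

**Theorem 2 (Upper bound).** *Fix $\varepsilon\in(0,\frac12]$.*

*(i) For every $K$ there is a real, $\varepsilon$-accurate operator of type $(K,d)$ with $d\lesssim N+\Lambda(K)$. It can be applied in $\mathcal O(N+\Lambda(K))$ operations per grid point.*

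*(ii) For every $J\ge J_0$ there is a real, $\varepsilon$-accurate operator of type $(K,d)$ with $|K|\le J$ and $d\lesssim1+N/J$. It can be applied in $\mathcal O(J+N/J)$ operations per grid point.*

The construction divides each band into windows, approximates $F$ on each window, and blends the pieces with one banded solve.

**Windows.** Let $\bar s=\max_as_a$ and $\varepsilon'=(1-e^{-b})\varepsilon$. Choose $Y\ge1$ such that $e^{-by^2}\le\varepsilon'/(2y)$ for $y\ge Y$. Let $m_0$ be so large that, for $m\ge m_0$, the discs $|\omega-\omega_a|\le251Y\Delta_a$ are disjoint and have radii at most $\min(1,\xi_0)$. Assume for now that $m\ge m_0$.

Given an integer $M\ge1$, introduce nodes indexed by $j=(a,i)$ with $|i|<M$:
$$\eta_a=\frac{Y\Delta_a}M,\qquad\theta_j=\omega_a+i\eta_a,\qquad z_j=e^{-\mathrm i\theta_j},\qquad x_j(\omega)=\frac{|z-z_j|}{2\eta_a}.$$
For real $\omega$,
$$\frac{|\omega-\theta_j|}{\pi\eta_a}\le x_j\le\frac{|\omega-\theta_j|}{2\eta_a}.\tag{8}$$

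The group velocity at the node is $V_j=v_a-\operatorname{Im}g_a'(i\eta_a)$. For any integer $k_j$, the logarithmic derivative of $Fe^{\mathrm ik_j\omega}$ at $\theta_j$ is
$$\mathrm i(k_j-mV_j)+m\operatorname{Re}g_a'(i\eta_a).$$
By (3), $m\eta_a|\operatorname{Re}g_a'(i\eta_a)|\lesssim1$. Also $m\eta_a^2|g_a''|\lesssim N/M^2$ on the complex disc $|\omega-\theta_j|\le250\eta_a$. Since $|F(\theta_j)|\le1$, Taylor's formula shows that on this disc
$$|Fe^{\mathrm ik_j\omega}|\le2^{X_j},\qquad X_j=C\Big(1+\frac N{M^2}+\eta_a|k_j-mV_j|\Big),\tag{9}$$
where $C$ depends only on $\lambda$ and $\varepsilon$.

**Local approximations.** The first option in the next lemma spends bandwidth, and the second spends shifts.

**Lemma 3 (Local approximation).** *Let $n_j\ge1$ be an integer. There is a Laurent polynomial $F_j$ in $z$ such that*
$$|F-F_j|\le3\,(x_j/2)^{n_j}\qquad\text{for all real }\omega,\tag{10}$$
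*of either of the following kinds.*

*(a) If $n_j\ge X_j$, then $F_j$ may be taken as $z^{k_j}$ times a polynomial of degree less than $n_j$.*

*(b) For any $n_j$, it may be taken with $\mathcal O(n_j+X_j)$ nonzero terms.*

*Proof.* See Appendix A. ∎

**Blending.** The function $q_j=x_j^{2n_j}$ is a Laurent polynomial in $z$ with exponents between $-n_j$ and $n_j$. We define
$$\mu=\frac{\sum_jF_j/q_j}{1+\sum_j1/q_j}.\tag{11}$$
With a single node at $\omega=0$, this reads $\mu=F_1/(1+q_1)$, and $q_1$ is a multiple of the symbol of a central difference of even order. Thus (11) extends the structure of the modified semi-Lagrangian operator of [4, 5].

**Lemma 4 (Blending).** *There is an integer $n_*\ge2$, depending only on $\lambda$ and $\varepsilon$, with the following property. If (10) holds at every node $j=(a,i)$, and*
$$n_j\ge n_j^{\min}:=n_*+(\bar s+1)\Big\lceil\log_2\frac{4M}{|i|+1}\Big\rceil,\tag{12}$$
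*then the symbol (11) satisfies (7). Moreover, $\sum_jn_j^{\min}\lesssim M$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* We first determine the type and cost of (11), and then choose the parameters.

*Type.* Put $n=\sum_jn_j$, and multiply the numerator and denominator by $z^n\prod_jq_j$. The denominator becomes
$$Q=z^n\Big(\prod_jq_j+\sum_j\prod_{j'\ne j}q_{j'}\Big).$$
This is a polynomial of degree at most $2n$. It has no zero on the unit circle, because the nodes are distinct. The numerator becomes $z^n\sum_jF_j\prod_{j'\ne j}q_{j'}$. Hence $\mu$ has type $(K,2n)$. For Lemma 3(a), $K$ is the set of the $k_j$. For Lemma 3(b), it is the set of all exponents occurring in the $F_j$.

*Cost.* Number the nodes $1,2,\dots$. Starting from $\boldsymbol a_0=\boldsymbol u$ and $\boldsymbol b_0=0$, compute
$$\boldsymbol b_j=q_j(T)\boldsymbol b_{j-1}+F_j(T)\boldsymbol a_{j-1},\qquad\boldsymbol a_j=q_j(T)\boldsymbol a_{j-1}.$$
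The last $\boldsymbol b_j$ is the numerator applied to $\boldsymbol u$, apart from the shift $T^n$. One periodic banded solve then gives $\Psi\boldsymbol u$. The work per grid point is proportional to $n$ plus the total number of terms in the $F_j$.

*Real coefficients.* Replace $\mu(\omega)$ by $\frac12\big(\mu(\omega)+\overline{\mu(-\omega)}\big)$, which amounts to taking the real part of $\Psi\boldsymbol u$ for real $\boldsymbol u$. This keeps $K$ and at most doubles $d$. It preserves (7), because $\overline{F(-\omega)}=F(\omega)$ and $y$ is even.

*Part (i).* Take $M=1$, so that the nodes are the $\omega_a$ and $V_j=v_a$. Let $k_j$ be a point of $K$ nearest to $mv_a$. Then $X_j\lesssim N+\Lambda(K)$. Use Lemma 3(a) with $n_j=\max(n_j^{\min},\lceil X_j\rceil)$.

*Part (ii).* If $J_0\le J<2L$, apply (i) with $K=\{\lfloor mv_a\rfloor\}_a$. This set has at most $J_0$ points and $\Lambda(K)\le1$, so $d\lesssim N\lesssim N/J$.

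If $J\ge2L$, take $k_j=\lfloor mV_j\rfloor$, so that $X_j\lesssim1+N/M^2$. There are fewer than $2LM$ nodes. For $1\le M\le2\sqrt N$ we have two constructions.

- Lemma 3(a) with $n_j=\max(n_j^{\min},\lceil X_j\rceil)$ gives $|K|\le2LM$ and $d\lesssim N/M$.
- Lemma 3(b) with $n_j=n_j^{\min}$ gives $d\lesssim M$. The $F_j$ have at most $C_2N/M$ terms in total, for a constant $C_2$.

If $J\le C_2\sqrt N$, use the first with $M=\min(\lfloor J/(2L)\rfloor,\lceil\sqrt N\rceil)\asymp J$. Otherwise use the second with $M=\lceil C_2N/J\rceil\le2\sqrt N$. In both cases $|K|\le J$, $d\lesssim1+N/J$, and the cost is $\mathcal O(J+N/J)$.

*Small $m$.* For $m<m_0$ take $\Psi=\Phi^m$. For any $k$ it has type $(\{k\},d)$ with $d\lesssim1+|k|$. In (i) choose $k\in K$ nearest to zero, so that $|k|\lesssim1+\Lambda(K)$. In (ii) choose $k=0$. ∎

We can now answer the question of the introduction. Fix $\nu$ and $\rho_0\in(0,1)$. Let $d_*(K)$ be the least $d$ for which a real, stable operator of type $(K,d)$ has $\rho(\Psi)\le\rho_0$. Let $d_*(J)$ be its minimum over $|K|\le J$.

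**Corollary 1 (The trade-off).** *We have*
$$d_*(J)+1\asymp1+\frac{\|\Phi^m\|_\infty^2}J\quad(J\ge J_0),\qquad d_*(J)+1\gtrsim m^{1/2}\quad(J<J_0),$$
*and*
$$\min_J\big(J+d_*(J)\big)\asymp\|\Phi^m\|_\infty .$$
*For prescribed shifts, $d_*(K)+1\asymp N+\Lambda(K)$, with constants that also depend on $|K|$. All statements remain true if $\sigma$ replaces $\rho$ in the definition of $d_*$.*

*Proof.* The first and last estimates follow from Theorems 1 and 2 and (4). If $|K|<J_0$, two distinct numbers $mv_a$ and $mv_{a'}$ have the same nearest point in $K$. One of them is at distance at least $m|v_a-v_{a'}|/2$ from $K$. Since every $\Delta_a\ge m^{-1/2}$, this gives $\Lambda(K)\gtrsim m^{1/2}$. Finally, $J+d+1\ge2\sqrt{J(d+1)}\gtrsim\sqrt N$, and $J=\max(J_0,\lceil\sqrt N\rceil)$ attains this order. ∎

In particular, robust coarse-grid operators with $J$ and $d$ bounded in $m$ exist if and only if the fine-grid scheme is stable in the maximum norm.

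### 5.2 The multilevel setting

Let $n_t=m^{\ell_{\max}}$ with $m\ge2$. On each level $\ell\ge1$ use the operator of Theorem 2(ii), with $m^\ell$ in place of $m$ and $J=\max(J_0,\lceil N(m^\ell)^{1/2}\rceil)$. The coarsest problem is solved exactly.

Let $\hat e_n(\omega)$ be the unitary spatial Fourier coefficients of the error at time $t_n$. We use the norm
$$\|\boldsymbol e\|_*^2=\sum_\omega\max_n|\hat e_n(\omega)|^2,$$
which lies between $\max_n\|\boldsymbol e_n\|_2^2$ and $\sum_n\|\boldsymbol e_n\|_2^2$. Multilevel bounds in the Euclidean norm can be found in [13].

**Corollary 2 (V-cycles).** *Given $\rho_0\in(0,1)$, there is $\varepsilon>0$, depending only on $\lambda$ and $\rho_0$, such that each V-cycle multiplies $\|\boldsymbol e\|_*$ by at most $\rho_0$. A cycle takes $\mathcal O(n_xn_t)$ operations. Its longest sequential chain of time steps takes $\mathcal O\big(mn_x\sum_\ell N(m^\ell)^{1/2}\big)$ operations.*

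*Proof.* Fix $\omega$. At an undamped frequency all coarse symbols are exact by (7), and the cycle is exact. So assume $|\lambda(\omega)|<1$.

Let $\mu_\ell$, $F_\ell=\lambda^{m^\ell}$ and $y_\ell$ be the quantities on level $\ell$, with $\mu_0=\lambda$. Put $\epsilon_\ell=\varepsilon\min(y_\ell,1/y_\ell)$. Since $y_{\ell+1}\ge2^{1/\bar s}y_\ell$, we have $\sum_\ell\epsilon_\ell\le C\varepsilon$, where $C$ depends only on $\bar s$.

By (7), $|\mu_\ell|$ and $|F_\ell|$ are at most $\beta:=|F_\ell|+\epsilon_\ell(1-|F_\ell|)$. Hence
$$|\mu_\ell^m-F_{\ell+1}|\le\epsilon_\ell(1-|F_\ell|)\frac{1-\beta^m}{1-\beta}=\frac{\epsilon_\ell(1-\beta^m)}{1-\epsilon_\ell}\le2\epsilon_\ell(1-|F_{\ell+1}|).$$
Using (7) on the next level, we get
$$|\mu_\ell^m-\mu_{\ell+1}|\le\delta_\ell(1-|\mu_{\ell+1}|),\qquad\delta_\ell=4(\epsilon_\ell+\epsilon_{\ell+1}).$$

Let $Z$ be the lower shift matrix in time. An exact coarse solve multiplies the C-point error by
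$$G_\ell=(\mu_\ell^m-\mu_{\ell+1})Z(I-\mu_{\ell+1}Z)^{-1},\qquad\|G_\ell\|_\infty\le\delta_\ell .$$
Let $E_\ell$ be the V-cycle error propagator on level $\ell$. Replacing the exact solve by one cycle from a zero initial guess changes $G_\ell$ to $G_\ell+E_{\ell+1}(I-G_\ell)$. Relaxation does not increase the maximum of the error over time, and after the final F-relaxation that maximum is attained at a C-point. Therefore
$$1+\|E_\ell\|_\infty\le(1+\delta_\ell)(1+\|E_{\ell+1}\|_\infty),\qquad E_{\ell_{\max}}=0 .$$
It follows that $\|E_0\|_\infty\le e^{8C\varepsilon}-1\le\rho_0$ for small $\varepsilon$. Summing over $\omega$ proves the contraction.

Level $\ell$ performs $\mathcal O(n_t/m^\ell)$ time steps, of which $\mathcal O(m)$ are consecutive. Each costs $\mathcal O(n_xN(m^\ell)^{1/2})$ operations, and $N(m^\ell)\le m^\ell$. This gives both counts. ∎

## 6 Consequences for upwind method-of-lines discretizations

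The schemes of [5] have $\lambda=R_p(-c\widehat{\mathcal L}_p)$. Here $R_p$ is the stability function of a Runge–Kutta method of order $p$. The function $\widehat{\mathcal L}_p$ is the symbol of the upwind difference of order $p$, whose stencil extends $\ell_p=\lfloor p/2\rfloor+1$ points to the left and fewer to the right. At $\omega=0$, [5, Lem. 3] gives $v=c$ and
$$g(\omega)=E_p(c)(\mathrm i\omega)^{p+1}+\mathcal O(\omega^{p+2}),\qquad E_p(c)=c\,\hat e_{\rm FD}+(-c)^{p+1}\hat e_{\rm RK},$$
where $\hat e_{\rm FD}\ne0$ and $\hat e_{\rm RK}$ are the spatial and temporal error constants.

Call $c$ *generic* if the orders at $\omega=0$ are $r=s=p+1$ for odd $p$, and $r=p+1$, $s=p+2$ for even $p$.

**Lemma 5 (Generic CFL numbers).** *Among the $c>0$ for which Assumption 1 holds, at most two are not generic.*

*Proof.* The coefficient $E_p(c)$ vanishes for at most one $c>0$. This determines $r$, and also $s$ when $p$ is odd.

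Let $p$ be even. The function $\operatorname{Re}\widehat{\mathcal L}_p$ is a polynomial of exact degree $\ell_p$ in $1-\cos\omega$, and it is $\mathcal O(\omega^{p+1})$. It is therefore a nonzero multiple of $(1-\cos\omega)^{\ell_p}$. Insert $\zeta=-c\widehat{\mathcal L}_p=-\mathrm ic\omega(1+\mathcal O(\omega^p))$ into
$$\log R_p(\zeta)=\zeta+\hat e_{\rm RK}\zeta^{p+1}+e'\zeta^{p+2}+\mathcal O(\zeta^{p+3}).$$
The term in $\zeta^{p+1}$ has real part $\mathcal O(\omega^{2p+1})$, and $2p+1\ge p+3$. Hence $\operatorname{Re}g=(a_1c+a_2c^{p+2})\omega^{p+2}+\mathcal O(\omega^{p+3})$, with constants $a_1\ne0$ and $a_2$. This coefficient vanishes for at most one $c>0$. ∎

### 6.1 Dissipative and dispersive discretizations

**Corollary 3.** *Suppose that $c$ is generic and that $\omega=0$ is the only undamped frequency.*

*(i) If $p$ is odd, then $d_*(1)\lesssim1$, whereas $d_*(\{0\})+1\asymp m^{p/(p+1)}$.*

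*(ii) If $p$ is even, then $d_*(J)+1\asymp1+m^{1/(p+2)}/J$ for all $J\ge1$. The least value of $J+d$ has order $m^{1/(2p+4)}$.*

*Proof.* Here $J_0=1$. For odd $p$ we have $N=1$ and $\Lambda(\{0\})=cm^{p/(p+1)}$. For even $p$ we have $N=m^{1/(p+2)}$. Apply Corollary 1. ∎

Part (i) addresses the third difficulty in Section 1. No correction of bounded bandwidth makes a fixed method-of-lines coarse operator robust in $m$.

Part (ii) addresses the first. An even-order scheme spreads its surviving modes over a fan of group velocities, and a bounded number of characteristics with bounded bandwidth cannot cover it. Following the fan reduces $J+d$ from $m^{1/(p+2)}$ to the square root of that. For fixed $m$, Corollary 2 then gives a V-cycle with linear work whose sequential chain costs as much as $\mathcal O(n_t^{1/(2p+4)})$ fine steps. This is $n_t^{1/8}$ for $p=2$ and $n_t^{1/12}$ for $p=4$.

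### 6.2 The CFL limit

**Corollary 4.** *Let $p$ be odd and let the explicit scheme be stable for $0<c\le c_{\max}$. At $c=c_{\max}$, suppose that $c$ is generic and that the undamped frequencies are $0$ and $\pm\omega_*\ne0$. Suppose also that $s=2$ at $\omega_*$ and that the group velocity there is $v_*\ne c_{\max}$. Then:*

*(i) At $c=c_{\max}$, one characteristic requires $d_*(1)+1\asymp m^{1/2}$.*

*(ii) Two characteristics give $d_*(2)\lesssim1$, uniformly in $m$ and in $c\in[c_0,c_{\max}]$ for some $c_0<c_{\max}$.*

*Proof.* By symmetry, $\pm\omega_*$ have the same group velocity. So $J_0=2$ and $N=1$ at $c_{\max}$. Corollary 1 gives the lower bound in (i). For the upper bound take $K=\{\lfloor mc\rfloor\}$, which has $\Lambda(K)\lesssim m^{1/2}$.

For (ii), note that the proof of Theorem 2(i) does not use $|\lambda(\omega_a)|=1$. It uses only (2) with real $v_a$, the bounds (3), the symmetry and separation of the $\omega_a$, and the degree of $\lambda$.

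Since $s=2$, the implicit function theorem continues $\omega_*$ to a nondegenerate local maximum $\omega_*(c)$ of $|\lambda|$. Take $0$ and $\pm\omega_*(c)$ as the reference frequencies, with the same orders as at $c_{\max}$. Then (2) holds with real velocities, and the last two bounds in (3) hold uniformly in $c$.

The first bound in (3) also holds uniformly. Near $0$ this follows from $E_p(c_{\max})\ne0$. Near $\pm\omega_*(c)$ it follows from nondegeneracy and $|\lambda(\omega_*(c))|\le1$. Elsewhere it follows from continuity. Theorem 2(i) with $K=\{\lfloor mc\rfloor,\lfloor mv_*(c)\rfloor\}$ now gives (ii). ∎

For the third-order scheme ERK3+U3 of [5], numerical evaluation of the symbol at $c_{\max}\approx1.626$ gives $\omega_*\approx2.47$, $(\log|\lambda|)''(\omega_*)\approx-3.1$ and $v_*\approx2.80$. These values are illustrative and are not used in any proof. They indicate that the mode which sets the CFL limit travels about $1.7$ times as fast as the physical wave.

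**Remark 1 (An outer Krylov iteration).** Under the assumptions of Corollary 4, take $c=c_{\max}$. Any stable family of operators with one shift and bounded bandwidth has $\sigma(\Psi)\to1$ as $m\to\infty$. By Lemma 1, no polynomial acceleration then has a Fourier convergence factor bounded away from one. The outer iteration proposed in [5] may still help for moderate $m$ or particular data, but it cannot give robustness in this sense. A second characteristic does.

## 7 Conclusions and future outlook

For constant-coefficient schemes satisfying Assumption 1, we have determined up to constants how the number of characteristics in a coarse-grid operator trades against its bandwidth. Once every undamped group velocity is followed, the product of the two must be of order $\|\Phi^m\|_\infty^2$, and this order suffices. For large coarsening factors, this gives one account of the three difficulties reported in [5].

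The results have limitations. The constants are not optimized, and we have not studied the conditioning of (11) or tested it numerically. The lower bound concerns the Fourier factors (1) and the parameters $J$ and $d$ of Definition 1. It is not a lower bound on the work of arbitrary algorithms, such as those using fast Fourier transforms, products of sparse factors or spatial coarsening.

For variable wave speeds, the natural analogue of (11) would trace the rays of the numerical dispersion relation. Whether the trade-off persists in that setting is open.

## Appendix A Proof of Lemma 3: Local approximation

Write $\eta=\eta_a$, $x=x_j$, $n=n_j$, $X=X_j$ and $f=z^{-k_j}F$. Then $|f|\le1$ for real $\omega$. Also $\eta\le1/251$, since $m\ge m_0$. We use the bound $|\log(1+u)|\le2|u|$ for $|u|\le\frac12$.

*(a)* By (9), $f$ is analytic and bounded by $2^X$ on $|z-z_j|\le16\eta$. Let $P$ be its Taylor polynomial at $z_j$ of degree less than $n$. By Cauchy's estimate, the term of degree $i$ is at most $2^X(x/8)^i$ for real $\omega$.

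If $x\le4$, then $|f-P|\le2\cdot2^X(x/8)^n$. If $x>4$, then
$$|f-P|\le1+2^X\sum_{i<n}2^{-i}(x/4)^i\le3\cdot2^X(x/4)^n .$$
Since $n\ge X$, the function $F_j=z^{k_j}P$ satisfies (10).

*(b)* Let $B=\lfloor1/(34\pi\eta)\rfloor$, so that $B\ge1$ and $1/B\le68\pi\eta<250\eta$. Put
$$\tau=B(\omega-\theta_j),\qquad u=e^{-\mathrm i\tau}-1=(z/z_j)^B-1 .$$
For $|u|\le\frac12$, let $\tilde f(u)$ be the value of $f$ at $\omega=\theta_j+\mathrm iB^{-1}\log(1+u)$. By (9), $\tilde f$ is analytic and bounded by $2^X$. It is bounded by one where $|1+u|=1$.

Let $D=\max(n,\lceil X\rceil+1)$, and let $P(u)$ be the Taylor polynomial of $\tilde f$ of degree less than $D$. Cauchy's estimate gives
$$|\tilde f-P|\le(4|u|)^D\quad(|u|\le\tfrac14),\qquad|P|\le8^D\quad(|u|\le2).$$
In particular, $|P|\le2$ for real $\omega$ with $|u|\le\frac14$.

We remove the growth of $P$ with a maximally flat filter [12]. For real $\omega$ put $t=\sin^2(\tau/2)=|u|^2/4$ and
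$$\beta=\sum_{i<D}\binom{400D}it^i(1-t)^{400D-i}.$$
This is the probability of fewer than $D$ successes in $400D$ independent trials with success probability $t$. The union bound gives
$$0\le1-\beta\le\binom{400D}Dt^D\le(400et)^D\le(17|u|)^{2D}.$$
Multiplying the $i$th term by $2^{D-i}\ge1$ and completing the binomial sum gives $\beta\le2^D(1-t/2)^{400D}$. If $|u|\ge\frac14$, then $t\ge\frac1{64}$, and so $\beta\le(2e^{-25/8})^D\le8^{-D}$. Hence $|\beta P|\le2$ for all real $\omega$.

Represent $\omega-\theta_j$ in $[-\pi,\pi]$. If $|\tau|\le\frac1{17}$, then $\tilde f(u)=f$ and $|u|\le|\tau|$. In that case
$$|f-\beta P|\le|f-P|+(1-\beta)\le2(17|\tau|)^n .$$
Otherwise $|f-\beta P|\le3\le3(17|\tau|)^n$. By (8), $17|\tau|\le17\pi B\eta x\le x/2$. Thus $F_j=z^{k_j}\beta P$ satisfies (10). Finally, $\beta P$ is a Laurent polynomial in $z^B$ with at most $801D$ terms. ∎

## Appendix B Proof of Lemma 4: Blending

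The bound $\sum_jn_j^{\min}\lesssim M$ follows from $\prod_{i=1}^M(M/i)\le e^M$.

By (3), $|F|\le\exp(-b\min(y^{\bar s},y^2))$. Hence $1-|F|\ge(1-e^{-b})\min(1,y^{\bar s})$, and it suffices to prove
$$|F-\mu|\le\varepsilon'\min(y^{\bar s+1},1/y).\tag{13}$$
By continuity we may assume that $\omega$ is not a node. Below, $C$ depends only on $L$.

Put $W_j=x_j^{-n_j}$ and $W=\max_jW_j$, so that $1/q_j=W_j^2$. From (10) and (11),
$$|F-\mu|\le\frac{|F|+3\cdot2^{-n_*}\sum_jW_j}{1+W^2}.\tag{14}$$
The nodes of band $a$ have spacing $\eta_a$. By (8), at most seven of them have $x_j\le1$. The others have $W_j\le x_j^{-2}$, and these terms have a bounded sum. Therefore
$$\sum_jW_j\le C(1+W).\tag{15}$$

*The case $y\le Y$.* Let $a$ attain the minimum defining $y$. Choose $i$ with the sign of $\omega-\omega_a$ and with $|i|=\min(\lfloor|\omega-\omega_a|/\eta_a\rfloor,M-1)$. The node $j=(a,i)$ has $x_j\le\frac12$, and $|i|/M\le y/Y$.

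If $i\ne0$, then (12) gives
$$W^{-1}\le2^{-n_j}\le2^{-n_*}(|i|/M)^{\bar s+1}\le2^{-n_*}(y/Y)^{\bar s+1}.$$
If $i=0$, then $x_j\le yM/(2Y)$, and (12) gives
$$W^{-1}\le x_j^{\bar s+1}2^{-(n_j-\bar s-1)}\le2^{-n_*}(y/Y)^{\bar s+1}.$$
In both cases $W\ge1$, so (14) and (15) yield
$$|F-\mu|\le C/W\le C2^{-n_*}Y\min(y^{\bar s+1},1/y).$$

*The case $y>Y$.* The choice of $Y$ gives $|F|\le\varepsilon'/(2y)$. If $y\le8Y$, then (15) gives
$$\frac{\sum_jW_j}{1+W^2}\le\frac{CY}y .$$
If $y>8Y$, every node satisfies $x_j\ge(y-Y)M/(\pi Y)\ge yM/(4Y)>1$. Then
$$\sum_jW_j\le2LM\Big(\frac{4Y}{yM}\Big)^2\le\frac{CY}y .$$
In both cases (14) gives $|F-\mu|\le(\varepsilon'/2+C2^{-n_*}Y)/y$.

Choosing $n_*$ with $C2^{-n_*}Y\le\varepsilon'/2$ proves (13). ∎
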